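# Which Unknown Coefficients Cost the Leader? Sharp Learning Exponents in Sequential Bilevel Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated bilevel game in which some coefficients of the follower's objective are hidden from the leader, and we ask how her own loss depends on which coefficients these are. The follower maximizes a strongly concave quadratic function of $n$ variables over a bounded convex set, and his response is observed exactly. The leader has a known, bounded, Lipschitz objective and no coupling constraints. To each pattern of unknown coefficients we assign an integer $k\le 2n-2$ by a rank formula. If $k\ge1$, the worst-case number of rounds needed to reach an $\varepsilon$-optimal decision is of order $\varepsilon^{-k/2}$, up to one logarithmic factor. If $k\ge3$, the minimax regret is of order $T^{1-2/k}$, again up to a logarithmic factor. These rates are attained by a leader who always plays a bilevel optimum for an objective consistent with her data. Choosing the most favorable consistent objective, however, can take order $\varepsilon^{-1-k/2}$ rounds. If $n\ge2$ and all coefficients are unknown, observing the follower's optimal values halves the exponent, from $n-1$ to $(n-1)/2$. All bounds count rounds for fixed $n$ and do not address running time.

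*Key words and phrases.* Bilevel optimization, Inverse optimization, Minimax regret, Centerpoints, Sequential games.

## 1. Introduction

In a bilevel problem, a leader chooses her decision while anticipating the optimal reaction of a follower (Dempe 2002). If she does not know what he optimizes but meets him repeatedly, she can infer his objective from his reactions. Molan, Schmidt, and Thürauf (2025) study this for quadratic objectives $y^\top Qy+c^\top y$ in which prescribed entries of $c$ and $Q$ are unknown. Their inverse KKT method, which builds on Keshavarz et al. (2011), computes an objective that explains all past reactions and then plays a bilevel optimum for it. They also allow the leader to observe the follower's optimal values. Their guarantees concern the lower level. They leave open what can be guaranteed for the leader and what she could gain from deliberately suboptimal decisions.

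Their model suggests a finer question: *which unknown coefficients are expensive for the leader?* The obvious measure of her ignorance is the number $d$ of unknown coefficients, and trying a grid of objectives finds an $\varepsilon$-optimal decision in $O(\varepsilon^{-d})$ rounds. We show that the right measure is the rank of a linear map.

Our main contribution is the exact exponent for strongly concave followers, exact observations, and known Lipschitz upper-level objectives without coupling constraints (Assumption 1). Let $W$ be the space of quadratic functions spanned by the monomials with unknown coefficients, and set

$$
\rho(W):=\max_{y,v\in\mathbb R^n}\dim\big\{(\nabla^2w\,v,\ \nabla w(y)):w\in W\big\},\qquad k(W):=\min\{\rho(W),\,2n-1\}-1. \tag{1}
$$

For $n\ge2$, the table gives the worst-case number of rounds until an $\varepsilon$-optimal decision is played. Each entry is tight up to a factor $O(\log(1/\varepsilon))$.

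| Unknown coefficients | Setting | Rounds |
|---|---|---|
| any $W$ with $k(W)\ge1$ | responses observed | $\varepsilon^{-k(W)/2}$ |
| $c$ | responses observed | $\varepsilon^{-(n-1)/2}$ |
| $c$ and at least the diagonal of $Q$ | responses observed | $\varepsilon^{-(n-1)}$ |
| $c$ and at least the diagonal of $Q$ | responses and values observed | $\varepsilon^{-(n-1)/2}$ |
| $c$ and $Q$ | responses observed, fixed constraint matrix | $\varepsilon^{-(n-1)/2}$ |

The exponent thus grows at most linearly in $n$, although $d$ can grow quadratically. The lower bounds hold for all randomized leaders. The upper bounds only require a suitable rule for choosing among the consistent objectives. In the worst case, strategic exploration therefore saves at most a logarithmic factor. The rule itself matters: an arbitrary choice may never converge, and the most favorable choice can lose a factor of almost $1/\varepsilon$.

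Let us relate this to earlier work. Online inverse optimization (Bärmann et al. 2017) now admits regret bounds independent of the horizon (Cai et al. 2026; Sakaue 2026). That regret is measured in the follower's objective, and our lower bounds rule out such a guarantee for the leader if $k(W)\ge3$. Borrero et al. (2019, 2022) analyze the leader's outcome in linear bilevel problems, and the later paper proves convergence of greedy and best-case policies. Proposition 1 shows that the analogous policy has a suboptimal rate against quadratic followers. Sessa et al. (2020) bound the leader's regret under kernel regularity of the response function, which we do not assume.

The closest rates known to us are those of Zhao et al. (2023) for cooperative games with noisy rewards that are linear in $d$ parameters. They prove a regret lower bound of order $T^{(d-4)/(d-2)}$ and an upper bound of order $T^{(d+1)/(d+2)}$. Like them, we use the idea of hiding the reward in a small region, which comes from ReLU bandits (Dong et al. 2021). Both papers also exhibit failures of optimism. In our setting, the exponents match and depend on the position of the unknown coefficients.

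Our upper bound is a centerpoint method. Basu and Oertel (2017) bound the depth of centerpoints of a nonconvex set by means of its Helly number. Related numbers govern learning with equivalence queries (Balcázar et al. 2002; Hanneke et al. 2021). Since Helly numbers can be infinite here, we prove an approximate depth bound. It borrows the device of grouping points by position plus normal from Minty (1962), Dudley (1974), and Bronshtein and Ivanov (1975).

Section 2 defines the game. Section 3 presents and analyzes the method, and Section 4 proves the lower bounds. Section 5 treats specific patterns and models, and Section 6 concludes.

## 2. Problem Statement

Let $\mathcal Q$ be the space of functions $f(y)=y^\top Qy+c^\top y$ on $\mathbb R^n$ with symmetric $Q$. We equip it with the Euclidean norm $\|f\|^2=\|c\|^2+\|Q\|_F^2$. Directional derivatives are linear in $f$, and we write

$$
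Df(y;v):=\nabla f(y)^\top v=\langle a(y,v),f\rangle,
$$

where $a(y,v)\in\mathcal Q$ has the coefficients $c=v$ and $Q=vy^\top+yv^\top$.

A *game* consists of a set $X$ of leader decisions, follower sets $Y(x)\subseteq\mathbb R^n$, a leader objective $F$, and a set $\Theta\subseteq\mathcal Q$ of possible follower objectives. For $f\in\Theta$, the bilevel problem is

$$
V(f):=\max_{x\in X}F(x,y_f(x)),\qquad y_f(x):=\arg\max\{f(y):y\in Y(x)\}. \tag{$P(f)$}
$$

**Assumption 1.** *There is a constant $K\ge1$ such that the following holds.*

1. *Every $Y(x)$ is nonempty, closed, convex, and contained in the ball $\{\|y\|\le K\}$.*
2. *Every $f\in\Theta$ satisfies $\|f\|\le K$ and $\nabla^2f\preceq-I/K$, and the maximum in $P(f)$ is attained.*
3. *On $Y(x)$, the function $F(x,\cdot)$ is $K$-Lipschitz and bounded by $K$ in absolute value.*

No regularity in $x$ is required. We say that the game has *unknown space* $W$ if $W\subseteq\mathcal Q$ is a linear subspace containing all differences of elements of $\Theta$. For index sets $\mathcal U^c$ and $\mathcal U^Q$ of unknown entries, this is

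$$
W=\operatorname{span}\big(\{y_i:i\in\mathcal U^c\}\cup\{y_iy_j:(i,j)\in\mathcal U^Q\}\big). \tag{2}
$$

Other prior information, such as known signs, can be encoded in $\Theta$. Our worst case is taken over all games with a given $W$, and hence also over the values of the known coefficients.

The leader knows the game but not the true objective $f^*\in\Theta$. In round $T=1,2,\dots$, she plays $x^T$ and observes $y^T=y_{f^*}(x^T)$. We call this *response feedback*. Under *value feedback*, she also observes $f^*(y^T)$.

Let $\Theta^T$ be the set of *consistent* objectives, i.e., those in $\Theta$ that reproduce all observations made before round $T$. A leader is *greedy* if every $x^T$ solves $P(\bar f)$ for some $\bar f\in\Theta^T$. For polyhedral sets $Y(x)$, the inverse KKT method restricted to $\Theta$ is a greedy leader who leaves the choice of $\bar f$ to the solver.

We measure performance by the hitting time and the regret,

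$$
\tau(\varepsilon):=\min\{T:F(x^T,y^T)\ge V(f^*)-\varepsilon\},\qquad R(T):=\sum_{t=1}^T\big(V(f^*)-F(x^t,y^t)\big).
$$

## 3. A Central Inverse Optimization Method

Assumption 1 holds throughout this section. Replacing $F$ by $(F+K)/(2K)$ changes only constants. We may thus assume that $0\le F\le1$ and that $F(x,\cdot)$ is $1$-Lipschitz.

### 3.1. What a wrong prediction reveals

**Lemma 1.** *Let $f,\bar f\in\Theta$, $y=y_f(x)$, $\bar y=y_{\bar f}(x)$, and $e=\|\bar y-y\|>0$. Then $Df(y;v)\le0$ for every feasible direction $v$ of $Y(x)$ at $y$, and $D\bar f(y;\bar y-y)\ge e^2/K$. For $v=(\bar y-y)/e$, we have*

$$
\langle a(y,v),\bar f-f\rangle\ge e/K,\qquad\|a(y,v)\|\le3K. \tag{3}
$$

*In particular, $V$ is $3K^2$-Lipschitz on $\Theta$.*

*Proof.* The first claim is the optimality condition at $y$. The one at $\bar y$ gives $D\bar f(\bar y;\bar y-y)\ge0$, so that

$$
D\bar f(y;\bar y-y)=D\bar f(\bar y;\bar y-y)-(\bar y-y)^\top\nabla^2\bar f\,(\bar y-y)\ge e^2/K.
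$$

Together with $\|a(y,v)\|^2\le1+4K^2$, this proves (3). Hence $e\le3K^2\|\bar f-f\|$ for every $x$, which yields the last claim. □

A wrong prediction thus separates $\bar f$ from all objectives that remain consistent. The decisive quantity is the number of parameters needed to describe all such separations.

**Definition 1.** Let $\Omega$ be a disjoint union of at least one and at most $\Lambda$ copies of $[0,1]^k$. Functions $g_f:\Omega\to\mathbb R$, $f\in\Theta'\subseteq\Theta$, are *tests for $\Theta'$ and $Z\subseteq\mathbb R^n$* if the following holds.

- **(T1)** On each cube, $g_f$ is differentiable, $\|\nabla g_f\|\le\Lambda$, and $\nabla g_f$ is $\Lambda$-Lipschitz.
- **(T2)** We have $|g_f(z)-g_{f'}(z)|\le\Lambda\|f-f'\|$ for all $z\in\Omega$ and $f,f'\in\Theta'$.
- **(T3)** For all $\bar f\in\Theta'$, $x\in X$, and $y\in Z$ with $e:=\|y_{\bar f}(x)-y\|>0$, there is a $z\in\Omega$ such that $g_f(z)\le g_{\bar f}(z)-e$ for all $f\in\Theta'$ with $y_f(x)=y$.

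A game *has $k$-dimensional tests* with constant $\Lambda$ if every history determines a set $Z^T$ and tests for $\Theta^T$ and $Z^T$, such that $y^T\notin Z^T$ occurs in at most $\Lambda$ rounds of any play. We call these rounds *exceptional*.

**Lemma 2.** *Let $k\ge1$ be an integer. A game with unknown space $W$ has $k$-dimensional tests in each of the following cases:*

- *(a) $k\ge k(W)$;*
- *(b) $k\ge n-1$ and the leader receives value feedback;*
- *(c) $k\ge n-1$ and $Y(x)=\{y:Ay\ge b(x)\}$ for a fixed matrix $A$.*

*The constant $\Lambda$ depends only on $n$, $k$, $K$ and, in case (c), on $A$.*

*Proof.* The dimension of tests can be raised by adding dummy variables. We use two constructions, and we take $Z^T=\mathbb R^n$ except in case (b).

*Linear tests.* Let $W'$ be a subspace containing all differences of elements of $\Theta'$, and let $\Pi$ be the orthogonal projection onto $W'$. Let $S$ be the set of unit vectors in the cone

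$$
\mathcal A=\{\Pi a(y,v):y\in Z,\ v\in\mathbb R^n\}.
$$

Suppose that $S$ is covered by maps $\varphi_j$ as in Theorem 3 of Appendix A. On the $j$th cube, set $g_f(z)=3K^2\langle\varphi_j(z),f\rangle$. If $S$ is empty, use one cube and $g_f=0$. Then (T1) and (T2) hold.

For (T3), we may assume that some $f\in\Theta'$ has $y_f(x)=y$. Take $v$ as in (3), and note that it does not depend on $f$. Since $\bar f-f\in W'$, we have $\Pi a(y,v)\ne0$. Its normalization $u\in S$ satisfies $\langle u,\bar f-f\rangle\ge e/(3K^2)$, which is (T3).

We apply this twice. Both times, the sets $S$ form a semialgebraic family parameterized by $\Pi$, so Theorem 3 gives a uniform constant.

First, let $W'=W$ and $Z=\mathbb R^n$. Then $\mathcal A$ is the image of a polynomial map whose transposed Jacobian is $W\ni w\mapsto(\nabla^2w\,v,\nabla w(y))$. Thus $\dim\mathcal A=\rho(W)$ and $\dim S\le\rho(W)-1$. This proves (a) if $\rho(W)\le2n-1$.

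Second, under value feedback, let

$$
W'=W^T:=\{w\in W:w(y^t)=0\text{ for all }t<T\},\qquad Z^T:=\{y:w(y)=0\text{ for all }w\in W^T\}.
$$

Differences of consistent objectives lie in $W^T$. Every exceptional round lowers $\dim W^T$, so there are at most $\dim\mathcal Q$ such rounds. Decompose $Z^T$ into finitely many semialgebraic manifolds, and consider one of dimension $j$. All $w\in W^T$ vanish on it, so $\Pi a(y,v)=0$ whenever $v$ is tangent to it at $y$. The linear map $v\mapsto\Pi a(y,v)$ therefore has rank at most $n-j$. Hence the pairs $(y,\Pi a(y,v))$ over this manifold form a set of dimension at most $j+(n-j)=n$. It follows that $\dim\mathcal A\le n$ and $\dim S\le n-1$, which proves (b).

*Line tests.* Let $\|v\|_\infty=|v_i|=1$. Every $y$ with $\|y\|\le K$ can be written as $y=p+tv$ with $p_i=0$ and $\|p\|_\infty\le2K$. The maximizer of $f$ on the line $p+\mathbb Rv$ has the parameter

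$$
\lambda_f(p,v):=\frac{Df(p;v)}{|v^\top\nabla^2f\,v|}=t+\frac{Df(y;v)}{|v^\top\nabla^2f\,v|}. \tag{4}
$$

Set $g_f=2K^2n^{3/2}\lambda_f$. The denominator in (4) lies in $[1/K,2Kn]$ for all $f$ in the compact convex set $\{\|f\|\le K,\ \nabla^2f\preceq-I/K\}$. This gives (T1) and (T2). By (4) and Lemma 1, the inequality in (T3) holds at $(p,v)$ whenever $v$ is a feasible direction at $y$ and

$$
D\bar f(y;v)\ge e/(K\sqrt n). \tag{5}
$$

By Lemma 1, the direction $v=(\bar y-y)/\|\bar y-y\|_\infty$ qualifies. For each index $i$ and each sign of $v_i$, the pairs $(p,v)$ form a box of dimension $2n-2$, which we rescale to a cube. This proves the remaining case of (a).

In case (c), only finitely many cones of feasible directions occur, and they are polyhedral. Intersect each of them with each orthant. For every intersection, fix finitely many generators of maximum norm one. Then $\bar y-y=\sum_j\mu_jv^j$ with $\mu_j\ge0$ and feasible generators $v^j$ from a common orthant. Therefore $\sum_j\mu_j\le\|\bar y-y\|_1\le\sqrt n\,e$, and by Lemma 1 one of the $v^j$ satisfies (5). Thus $v$ ranges over a finite set and $p$ over a box of dimension $n-1$. □

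### 3.2. Most candidates are central

Our candidates will be the consistent objectives that promise the leader an improvement. They need not form a convex set, so their average need not be a candidate. We therefore look for central elements of the set itself.

For functions $g_1,\dots,g_N$ on $\Omega$ and $\delta>0$, define

$$
\operatorname{depth}_\delta(i):=\min_{z\in\Omega}\frac1N\big|\{j:g_j(z)\ge g_i(z)-\delta\}\big|.
$$

**Lemma 3.** *There is a constant $C_0=C_0(k,\Lambda)\ge1$ with the following property. If $g_1,\dots,g_N$ satisfy (T1), $\delta\in(0,1]$, and $\alpha\in(0,1)$, then at most $C_0\delta^{-k/2}\alpha N$ indices $i$ have $\operatorname{depth}_\delta(i)\le\alpha$.*

*Proof.* Call these indices shallow. Let $M=\lfloor\alpha N\rfloor$, and let $q(z)$ be the $(M+1)$th largest of the numbers $g_1(z),\dots,g_N(z)$. The function $q$ is continuous, and at each $z$ at most $M$ of these numbers exceed $q(z)$.

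If $i$ is shallow, then $q(z)<g_i(z)-\delta$ for some $z$. Hence $\eta_i:=\max_\Omega(g_i-q)>\delta$. Choose a maximizer $z_i$ and set

$$
\xi_i:=\nabla g_i(z_i)+(\Lambda+1)z_i.
$$

These vectors lie in a ball of $\mathbb R^k$ whose radius depends only on $k$ and $\Lambda$. We can thus split the shallow indices into at most $C_0\delta^{-k/2}$ groups such that, within each group, all $z_i$ lie in the same cube and $\|\xi_i-\xi_j\|\le2\sqrt\delta$.

Let $i$ and $j$ belong to the same group, and put $\Delta=z_i-z_j$. We have $q(z_i)=g_i(z_i)-\eta_i$ and $g_i(z_j)-\eta_i\le q(z_j)=g_j(z_j)-\eta_j$. Using these relations and then (T1), we obtain

$$
\begin{aligned}
q(z_i)-g_j(z_i)+\eta_j
&\le\big(g_i(z_i)-g_i(z_j)\big)+\big(g_j(z_j)-g_j(z_i)\big)\\
&\le\big(\nabla g_i(z_i)-\nabla g_j(z_j)\big)^\top\Delta+\Lambda\|\Delta\|^2\\
&=(\xi_i-\xi_j)^\top\Delta-\|\Delta\|^2\le\tfrac14\|\xi_i-\xi_j\|^2\le\delta.
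\end{aligned}
$$

Since $\eta_j>\delta$, it follows that $g_j(z_i)>q(z_i)$. For fixed $i$, this holds for all $j$ in the group. Each group therefore has at most $M$ members. □

### 3.3. The method and its guarantee

The method discards outlying candidates and chooses the most favorable of the rest. Let $B^T:=\max_{t<T}F(x^t,y^t)$ be the best value obtained so far, with $B^1:=0$.

---

**Algorithm 1** (Central Inverse Optimization Method)

**Input:** A game with $k$-dimensional tests and constant $\Lambda$.

For each epoch $m=1,2,\dots$, set $\varepsilon_m=2^{-m}$ and

$$
\delta_\ell=2^\ell\varepsilon_m,\qquad\alpha_\ell=\frac{\delta_\ell^{k/2}}{4C_0(\ell+1)^2},\qquad\ell=0,\dots,m.
$$

Partition $\Theta$ by a cubic grid whose cells have diameter $\varepsilon_m/\max\{\Lambda,3K^2\}$. Then repeat the following steps, where $T$ is the current round.

1. Set $\mathcal C=\{f\in\Theta^T:V(f)>B^T+3\varepsilon_m\}$. If $\mathcal C\ne\emptyset$, this is a *search round*.
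2. If $\mathcal C=\emptyset$ and the epoch has lasted at least $m2^{mk/2}$ rounds, start the next epoch. If $\mathcal C=\emptyset$ and it has not, set $\mathcal C=\Theta^T$; this is a *waiting round*.
3. Choose representatives $f_1,\dots,f_N\in\mathcal C$, one from each cell that meets $\mathcal C$.
4. Call $f_i$ *central* if, among the current tests $g_{f_1},\dots,g_{f_N}$, we have $\operatorname{depth}_{\delta_\ell}(i)>\alpha_\ell$ for all $\ell=0,\dots,m$.
5. Let $\bar f$ maximize $V$ among the central representatives. Play a solution $x^T$ of $P(\bar f)$ and observe the feedback.

---

By Lemma 3, the fraction of representatives that are not central is at most $\sum_{\ell\ge0}\frac1{4(\ell+1)^2}<\frac12$. Step 5 is therefore well defined. The method is deterministic and greedy, and it needs neither a horizon nor a target accuracy.

**Theorem 1.** *Suppose that Assumption 1 holds and that the game has $k$-dimensional tests with $k\ge1$, as in any case of Lemma 2. For all $f^*\in\Theta$, $\varepsilon\in(0,1/2]$, and $T\ge2$, Algorithm 1 satisfies*

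$$
\tau(\varepsilon)\le C\varepsilon^{-k/2}\log\frac1\varepsilon,\qquad
R(T)\le\begin{cases}C\,T^{1-2/k}(\log T)^{2/k},&k\ge3,\\ C(\log T)^5,&k\le2,\end{cases}
$$

*where $C$ depends only on $n$, $k$, $K$, and $\Lambda$.*

*Proof.* The constant $C$ may change from line to line. Fix an epoch $m$. Since $\Theta^T$ shrinks and $B^T$ grows, all search rounds precede all waiting rounds. Within each of these two phases, $\mathcal C$ shrinks. The number $N$ of cells meeting $\mathcal C$ is thus nonincreasing in each phase, and $\log N\le Cm$.

By Lemma 1 and (T2), the values $V(f)$ and $g_f(z)$ vary by at most $\varepsilon_m$ over the consistent objectives in a cell. Define the *shortfall* of round $T$ as

$$
\sigma:=V(\bar f)-F(x^T,y^T)\le\min\{1,\|y_{\bar f}(x^T)-y^T\|\}.
$$

*Large shortfalls.* A non-exceptional round with $\sigma>2\varepsilon_m$ satisfies $2\delta_\ell<\sigma\le4\delta_\ell$ for one $\ell\in\{0,\dots,m\}$. We call $\ell$ its type. By (T3), there is a $z$ such that

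$$
g_f(z)<g_{\bar f}(z)-2\delta_\ell\quad\text{for all }f\in\Theta^{T+1}.
$$

As $\bar f$ is central, more than $\alpha_\ell N$ representatives satisfy $g_{f_j}(z)\ge g_{\bar f}(z)-\delta_\ell$. Since $\varepsilon_m\le\delta_\ell$, their cells do not meet $\Theta^{T+1}$. So $N$ is multiplied by at most $1-\alpha_\ell$. Counting both phases, the number of rounds of type $\ell$ in the epoch is at most

$$
2\Big(1+\frac{Cm}{\alpha_\ell}\Big)\le Cm(\ell+1)^2\delta_\ell^{-k/2}. \tag{6}
$$

*Small shortfalls.* After a search round with $\sigma\le2\varepsilon_m$, we have $B^{T+1}\ge V(\bar f)-2\varepsilon_m$. Every $f$ in the cell of a central representative then satisfies

$$
V(f)\le V(\bar f)+\varepsilon_m\le B^{T+1}+3\varepsilon_m.
$$

More than half of the cells thus drop out of the search. Hence the epoch has at most $Cm$ such rounds.

*Hitting time.* We sum (6) over $\ell$ and use $\sum_\ell(\ell+1)^22^{-\ell k/2}<\infty$. Adding the small-shortfall search rounds, the exceptional rounds, and the waiting rounds shows that epoch $m$ has at most $Cm2^{mk/2}$ rounds. When it ends, the set in Step 1 is empty. Since $f^*$ is consistent, at that time

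$$
V(f^*)\le B^T+3\varepsilon_m. \tag{7}
$$

Summing the epoch lengths up to the first $m$ with $3\varepsilon_m\le\varepsilon$ proves the bound on $\tau(\varepsilon)$.

*Regret.* A consistent $\bar f$ satisfies $V(\bar f)\ge B^T$. By (7) for the previous epoch, a round of epoch $m$ therefore has regret at most $6\varepsilon_m+\sigma$. For $m=1$, this holds because $V\in[0,1]$. Exceptional rounds contribute at most $\Lambda$ in total. By (6), the other rounds of epoch $m$ contribute at most

$$
C\varepsilon_m\,m2^{mk/2}+Cm\sum_{\ell=0}^m(\ell+1)^2\delta_\ell^{1-k/2}.
$$

This is at most $Cm2^{m(k/2-1)}$ for $k\ge3$ and at most $Cm^4$ for $k\le2$.

Let round $T$ belong to epoch $M$. By the minimum epoch length in Step 2, $M2^{Mk/2}\le CT$, and hence $M\le C\log T$. For $k\le2$, we obtain $R(T)\le CM^5$. For $k\ge3$,

$$
R(T)\le CM2^{M(k/2-1)}=CM^{2/k}\big(M2^{Mk/2}\big)^{1-2/k}\le CT^{1-2/k}(\log T)^{2/k}.\qquad\square
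$$

## 4. Lower Bounds

We now show that no leader, greedy or not, achieves better exponents. The rank in (1) allows us to hide a reward in a $k(W)$-dimensional set of decisions.

**Lemma 4.** *Let $k=k(W)\ge1$. There are a strictly concave $f^0\in\mathcal Q$, functions $w_0,\dots,w_k\in W$, a number $r\in(0,1/2]$, and continuous maps $p,v:[-r,r]^k\times[0,r]\to\mathbb R^n$ such that, at $p=p(z,s)$ and $v=v(z,s)$,*

$$
Dw_0(p;v)=1,\qquad Dw_i(p;v)=z_i\ \ (1\le i\le k),\qquad Df^0(p;v)=-\|z\|^2-s. \tag{8}
$$

*Proof.* Choose $(y^0,v^0)$ such that the maximum in (1) is attained and $Dw(y^0;v^0)\ne0$ for some $w\in W$. This is possible because both conditions hold on dense open sets. Let $Jf=(\nabla^2f\,v^0,\nabla f(y^0))$, which is the gradient of $(y,v)\mapsto Df(y;v)$ at $(y^0,v^0)$. Since $v^0\ne0$, the linear map $J:\mathcal Q\to\mathbb R^{2n}$ is onto. Moreover, $Df(y^0;v^0)=0$ if and only if $Jf$ lies in the hyperplane $H=(0,v^0)^\perp$.

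Pick $w_0\in W$ with $Dw_0(y^0;v^0)=1$, so that $Jw_0\notin H$. The space $JW\cap H$ has dimension $\rho(W)-1\ge k$. Pick $w_1,\dots,w_k\in W$ with linearly independent images in $H$.

The strictly concave functions form an open subset of $J^{-1}(H)$. It is nonempty, since it contains $2(y^0)^\top y-\|y\|^2$. Its image is thus a nonempty open subset of $H$. As $\dim H=2n-1>k$, some strictly concave $f^0$ has $Jf^0\in H\setminus\operatorname{span}\{Jw_1,\dots,Jw_k\}$.

Consequently, the map $(Dw_0,\dots,Dw_k,Df^0):\mathbb R^{2n}\to\mathbb R^{k+2}$ is a submersion at $(y^0,v^0)$, where it takes the value $(1,0,\dots,0)$. Compose a smooth local right inverse with $(z,s)\mapsto(1,z,-\|z\|^2-s)$. □

Given such data, let $\Theta$ be a closed ball around $f^0$ in $f^0+W$, small enough that all its elements are strictly concave. After decreasing $r$, it contains

$$
f_{u,h}:=f^0+2\sum_{i=1}^ku_iw_i+(h-\|u\|^2)w_0\qquad\text{for all }u\in[-r,r]^k,\ h\in[0,r].
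$$

By (8), $Df_{u,h}(p;v)=h-s-\|z-u\|^2$. We offer the follower the segment $Y(z,s)=\{p+tv:0\le t\le1\}$. Let $\kappa\ge1$ be an upper bound on $|v^\top\nabla^2f\,v|$ over all $f\in\Theta$ and all $(z,s)$. For every $\eta\in(0,1]$, the response $p+tv$ under $f_{u,h}$ satisfies

$$
t=0\ \text{ if }\ h-s-\|z-u\|^2\le0,\qquad t\ge\eta/\kappa\ \text{ if }\ h-s-\|z-u\|^2\ge\eta. \tag{9}
$$

**Theorem 2.** *Consider one of the following cases:*

- *(a) $k=k(W)\ge1$, with response feedback;*
- *(b) $k=n-1\ge1$ and $W$ contains all $y_i$ and $y_i^2$, with value feedback;*
- *(c) $k=n-1\ge1$ and $W=\mathcal Q$, with response feedback.*

*There are a constant $C$ and a game with unknown space $W$ that satisfies Assumption 1 such that every randomized leader has*

$$
\sup_{f^*\in\Theta}\mathbb E\,\tau(\varepsilon)\ge\frac{\varepsilon^{-k/2}}C,\qquad\sup_{f^*\in\Theta}\mathbb E\,R(T)\ge\frac{T^{1-2/k}}C
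$$

*for all sufficiently small $\varepsilon$ and all $T$. In this game, $X$ is a cube, every $Y(x)$ is a segment, and $F$ is affine in $y$. In case (c), the constraint matrix is fixed.*

*Proof.* (a) Use the construction above with $s=0$, and write $x=z\in X=[-r,r]^k$. Set $F(x,p+tv)=t$. Assumption 1 follows from continuity and compactness, since $v\ne0$ by (8).

For $h\in(0,r]$, the grid $\Gamma=X\cap2\sqrt h\,\mathbb Z^k$ has at least $(r/(2\sqrt h))^k$ points. The open balls of radius $\sqrt h$ around them are disjoint. Draw $u$ uniformly from $\Gamma$ and let $f^*=f_{u,h}$. By (9), $V(f^*)\ge h/\kappa$. Every $x$ outside the ball around $u$ yields the response $p(x)$ and the payoff $0$.

Fix the leader's random choices, and consider the first $T$ decisions she makes if every response is $p(x)$. They meet at most $T$ of the balls. If $|\Gamma|\ge2T$, then with probability at least $1/2$ they miss the ball around $u$. In that event, they are her actual decisions, and she earns $0$ in each of the first $T$ rounds.

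Taking $h=2\kappa\varepsilon$ and $T=\lfloor|\Gamma|/2\rfloor$ gives $\mathbb E\,\tau(\varepsilon)\ge|\Gamma|/4$. Taking $h=r^2(2T)^{-2/k}/4$ gives $\mathbb E\,R(T)\ge Th/(2\kappa)$. Each bound holds on average over $u$, and hence for some $u$.

The argument uses (8) only for $s=0$. For the other cases, we give such data explicitly, with $r\le1/2$.

(b) Let $\mathbf 1$ be the all-ones vector. Take $f^0=\mathbf 1^\top y-\|y\|^2/2$, $p(x)=x_1\mathbf 1$, and

$$
w_0=y_2-y_1,\qquad w_1=\tfrac12(y_2^2-y_1^2),\qquad w_i=y_{i+1}-y_1\quad(2\le i\le n-1).
$$

Let $v(x)$ be the unique solution of

$$
v_2-v_1=1,\qquad v_{i+1}-v_1=x_i\quad(2\le i\le n-1),\qquad\mathbf 1^\top v=-\frac{\|x\|^2}{1-x_1}.
$$

Then (8) holds. All $w_i$ vanish at $p(x)$, so the value reported with this response is $f^0(p(x))$. It does not depend on $u$, and the argument of (a) applies.

(c) Take $f^0=-\|y\|^2/2$, $w_0=y_n$, $w_i=y_iy_n$ for $1\le i\le n-1$, $p(x)=(x,\|x\|^2)$, and $v=(0,\dots,0,1)$. Then (8) holds, and $Y(x)$ is described by variable bounds only. □

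Next, we show that the choice among consistent objectives matters. A greedy leader is *best-case* if she always chooses $\bar f\in\arg\max\{V(f):f\in\Theta^T\}$.

**Proposition 1.** *Let $k=k(W)\ge1$. There are constants $K$ and $C$ such that, for every sufficiently small $\varepsilon$, some game with unknown space $W$ and response feedback satisfies Assumption 1 with constant $K$ and has the following properties.*

1. *For some $f^*\in\Theta$, every best-case leader has $\tau(\varepsilon)\ge\varepsilon^{-1-k/2}/C$.*
2. *For some $f^*\in\Theta$, some greedy leader has $R(T)\ge\varepsilon T$ for all $T$.*

*Proof.* Use the construction after Lemma 4 and put $\eta=4\kappa\varepsilon$. The leader has one *safe* decision with follower set $\{0\}$ and payoff $3\varepsilon$. Her other decisions are the *probes* $(z,s)$ with

$$
z\in[-r,r]^k\cap\sqrt\eta\,\mathbb Z^k,\qquad s\in[0,r-\eta]\cap\eta\mathbb Z,
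$$

and their payoff is $\min\{t,4\varepsilon\}+\varepsilon s$. There are at least $\varepsilon^{-1-k/2}/C$ probes.

For the first claim, let $f^*=f^0$. Every probe yields $t=0$ and a payoff below $\varepsilon$, whereas $V(f^*)=3\varepsilon$. We show by induction that a best-case leader begins by playing all probes in order of nonincreasing $s$.

Let $(z,s)$ be an unplayed probe with largest $s$. Every played probe $(z',s')$ differs from it and has $s'\ge s$, so $s'+\|z-z'\|^2\ge s+\eta$. By (9), $f_{z,s+\eta}$ is consistent and promises the payoff $4\varepsilon+\varepsilon s$ at $(z,s)$. No consistent objective promises this much at the safe decision, at a played probe, or at a probe with smaller $s$. This completes the induction.

For the second claim, let $f^*=f_{0,\eta}$, so that $V(f^*)\ge4\varepsilon$. The safe decision solves $P(f^0)$ and reveals nothing. A greedy leader may therefore keep $\bar f=f^0$ forever. □

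Choosing $\varepsilon$ of order $T^{-2/(k+2)}$ shows that the worst-case regret of best-case leaders is at least of order $T^{k/(k+2)}$. For two follower variables with all coefficients unknown, this is $\sqrt T$, whereas Algorithm 1 has polylogarithmic regret.

## 5. Case Studies

### 5.1. Patterns of unknown coefficients

Let $W$ be given by (2). Let $G$ be the graph on $\{1,\dots,n\}$ with edge set $\mathcal U^Q$, in which diagonal entries are loops. An isolated vertex without a loop counts as a bipartite component, and a loop counts as an odd cycle.

**Proposition 2.**

1. *If $Q$ is known and $\mathcal U^c\neq\emptyset$, then $k(W)=|\mathcal U^c|-1$.*
2. *If all of $c$ is unknown and $G$ has $\beta$ bipartite components, then $k(W)=2n-1-\max\{\beta,1\}$.*
3. *If the whole diagonal of $Q$ is unknown and $\gamma$ components of $G$ are disjoint from $\mathcal U^c$, then $k(W)=2n-1-\max\{\gamma,1\}$.*

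*Proof.* For generic $(y,v)$, the number $2n-\rho(W)$ is the dimension of the space of solutions $(\dot y,\dot v)$ of

$$
\dot v_i=0\quad(i\in\mathcal U^c),\qquad v_i\dot y_j+v_j\dot y_i+y_i\dot v_j+y_j\dot v_i=0\quad((i,j)\in\mathcal U^Q).
$$

The first claim is immediate. In the second case, $\dot v=0$, and the edge equations read $\dot y_i/v_i+\dot y_j/v_j=0$. They leave one degree of freedom in each bipartite component and none in the others.

In the third case, the loops give $(\dot y_i,\dot v_i)=\mu_i(-y_i,v_i)$. The other edges then give $(\mu_i-\mu_j)(v_iy_j-v_jy_i)=0$. Thus $\mu$ is constant on components and vanishes on $\mathcal U^c$, which leaves $\gamma$ degrees of freedom. □

Linear systems of this kind also decide local uniqueness in low-rank matrix completion (Singer and Cucuringu 2010). Proposition 2, together with Theorems 1 and 2, yields the table in Section 1.

It also shows that counting coefficients is misleading. If $c$ is unknown, then $n-1$ unknown off-diagonal coefficients forming a spanning tree already give the same exponent as knowing nothing. For $n=7$ and unknown $c$, six such coefficients give $\varepsilon^{-6}$ rounds if they form a path and $\varepsilon^{-5}$ rounds if they form a clique, up to logarithms.

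### 5.2. Continuous knapsack followers

**Corollary 1.** *Suppose that Assumption 1 holds, that $Q$ is diagonal for all $f\in\Theta$, and that $Y(x)$ is given by variable bounds and one knapsack inequality whose weights do not depend on $x$. Then Theorem 1 applies with $k=1$. In particular, $R(T)=O((\log T)^5)$ for every fixed $n$.*

*Proof.* In the proof of Lemma 2(c), each intersection is a face of an orthant cut by at most one halfspace. It is thus generated by vectors $v$ with at most two nonzero entries. For diagonal $Q$, the function $\lambda_f(p,v)$ depends only on the entries of $p$ in the support of $v$. One of these is zero, so the tests are at most one-dimensional. □

This covers the lower level of the knapsack model of Molan et al. (2025) with any known leader objective as in Assumption 1. It does not cover their interdiction objective, which itself depends on $f^*$.

### 5.3. Bilevel pricing

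**Corollary 2.** *Let $X\subseteq\mathbb R^n$, let the follower maximize $f(y)-x^\top y$ over $Y(x)$, and suppose that Assumption 1 holds for the resulting responses. Then the bounds of Theorem 1 hold with $k=\max\{\rho(W)-1,1\}$. Under value feedback, they also hold with $k=\max\{n-1,1\}$.*

*Proof.* For $v=(\bar y-y)/e$, the optimality conditions now give $Df(y;v)\le x^\top v$ and $D\bar f(y;v)\ge x^\top v+e/K$. Hence (3) remains valid. The linear tests and the proof of Theorem 1 use the follower's optimality only through (3). □

We do not claim that the bounds in these two corollaries are sharp.

## 6. Conclusion

For strongly concave quadratic followers with exactly observed responses, the rank formula (1) determines the leader's worst-case learning exponent whenever $k(W)\ge1$. A greedy leader attains this exponent if she chooses a favorable objective among the central ones. If all coefficients are unknown and $n\ge2$, either value feedback or a fixed constraint matrix halves it.

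Several questions remain. First, a logarithmic factor separates our bounds on the hitting time, and we do not know whether bounded regret is possible for $k\le2$. Second, Algorithm 1 is not designed to be computationally efficient, and our constants grow at least exponentially in $n$. Third, coupling constraints and noisy responses are not covered and seem to require other arguments.

## Appendix A. Auxiliary Results

We use the following standard facts (Bochnak et al. 1998, Chapter 2). A semialgebraic set is a finite union of semialgebraic smooth manifolds. Semialgebraic maps do not increase dimension. A semialgebraic set over a $j$-dimensional base with fibers of dimension at most $j'$ has dimension at most $j+j'$. The dimension of the image of a polynomial map equals the maximal rank of its Jacobian.

We also use the parametrization theorem of Yomdin (1987) and Gromov (1987). See Pila and Wilkie (2006) for a complete proof that includes uniformity in families.

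**Theorem 3.** *For every semialgebraic family of subsets of $[-1,1]^N$ and every $k\ge1$, there is a number $M$ with the following property. Each nonempty member of dimension at most $k$ is the union of the images of at most $M$ maps $\varphi_j:(0,1)^k\to\mathbb R^N$ of class $C^2$, whose components have all partial derivatives of order at most two bounded by $1$ in absolute value.*

These maps and their first derivatives are Lipschitz, so they extend to the closed cube, as required in (T1).
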